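# Leaving One Out Without a Tree: The Data Access and Memory Needed for Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation (CV) of an incremental learner can be organized in a tree, which for $k$ folds reads the data about $\log k$ times. We ask how much of this is necessary when only reading and storage are charged and the procedure may use full knowledge of the learner. For every worst-case incrementally stable learner with $w$-bit models, $2k+O(w\log w)$ chunk reads suffice, with the memory of the tree method and three times its error bound. The leading term is optimal. We also give matching upper and lower bounds on the memory needed to reach a prescribed accuracy in a constant number of passes over a large dataset. Our main result concerns learners whose model does not depend on the order of the data. For every such learner, one summary of $O(w\log^2 w)$ bits determines each held-out model exactly, given only the held-out chunk. This is optimal up to the logarithmic factor. An example shows that $\Omega(w^2)$ bits can be necessary if order is irrelevant only on the dataset at hand.

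## 1 Introduction

In $k$-fold cross-validation the data are cut into $k$ chunks, and each chunk is scored by a model trained on the others. If a chunk can be subtracted from a model, as it can from a sample mean, two passes over the data are enough. Many learners allow no subtraction. A learner that keeps the largest value seen, for instance, has forgotten the second largest.

Joulani, György and Szepesvári [2015] showed that the ability to add data is nearly as good. Their method, TreeCV, shares training among the folds along a binary tree. It reads $\Theta(k\log k)$ chunks and keeps $O(\log k)$ models at a time. Its error is at most $g$ if incremental and batch training always give scores within $g$ of each other.

These bounds treat the learner as a black box. They leave open whether some stable learner really forces repeated reading, or whether a procedure tailored to the learner can always avoid it. We study this question in the usual model of streaming complexity, where computation is free and reads and memory are counted. The answer depends on the number $w$ of bits in a model.

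After fixing the setting in Section 2, we show in Section 3 that two models, trained on random halves of the data, give all but $O(w)$ of the fold scores to within $3g$. Section 4 derives the following upper bounds, and Section 5 the lower bounds.

| Task | Upper bound | Lower bound |
|---|---|---|
| Reads to obtain all scores within $3g$, using $O(w\log k)$ bits | $2k+O(w\log w)$ | $2k-O(\log k)$ |
| Memory for error $\eta\le g/8$ in constantly many passes (online learner, bounded loss, large $k$) | $O(wg^2/\eta^2)$ | $\Omega(wg^2/\eta^2)$ |
| Summary from which any one chunk can be removed exactly (order-invariant learner) | $O(w\log^2\min\{k,w\})$ | $w$ |

The last row is the main result. It says that every order-invariant learner admits one subtraction once its state is enlarged by a polylogarithmic factor. The upper bounds use exhaustive search, so they do not improve the running time of TreeCV.

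### 1.1 Related Work

Most fast CV methods exploit a particular model. Examples are the decremental support vector machine of Cauwenberghs and Poggio [2001] and derivative-based approximations [Giordano et al., 2019; Nobel et al., 2024]. Izbicki [2013] obtains a linear-time method for learners whose models can be merged, using $O(k)$ stored models. Feldman et al. [2010] showed that deterministic symmetric streaming algorithms can always be merged, by searching for a stream that produces a given state. We borrow this search and use it to remove data. Thudi et al. [2022] use a similar forging of training sets to argue that unlearning cannot be audited from the model.

Nearest to our main result is work on the space complexity of unlearning. For classes with a $w$-bit mergeable encoding, Ghazi et al. [2023] support any number of deletions by giving every point a private ticket of $O(w\log n)$ bits, read off a binary tree. Cherapanamjeri et al. [2025] prove lower bounds without tickets. For few deletions, they give upper bounds for realizability testing in terms of the hollow star number. Radić et al. [2026] study how much a model must memorize when nothing else is retained. Our summary supports only one deletion, which is what CV needs. In return it uses no tickets, its size does not grow with $n$, and it exists for every order-invariant learner. We know of no earlier bound depending on $w$ alone in this generality.

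Our lower bound on reads adapts an argument of Au [2026] for leave-one-out sums. Other borrowed techniques are credited where they are used.

## 2 Problem Definition

A *chunk* consists of $b$ data points, and the dataset is a list $Z_1,\dots,Z_k$ of chunks, with $k\ge2$ and $n=kb$. A deterministic incremental learner $\mathcal L$ maps a model and new data to a model. A model includes all internal state. We say that $\mathcal L$ has *$w$-bit models*, where $w\ge2$, if there are at most $2^w$ models, counting the initial model $\emptyset$. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

For a list $A$ of chunks, let $y(A)$ be the model obtained from $\emptyset$ by feeding the chunks of $A$ one at a time. A comma denotes concatenation, and $A\setminus Z$ is $A$ with one copy of $Z$ removed. Since an update sees only the current model,

$$y(A)=y(A')\quad\Longrightarrow\quad y(A,C)=y(A',C). \tag{1}$$

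Let $R(f,Z)$ be the average loss of model $f$ on chunk $Z$. Let $f_j$ be the model trained in one batch on all chunks but $Z_j$. The score of fold $j$ is $R_j=R(f_j,Z_j)$, and the CV estimate is $R_{k\text{-CV}}=\frac1k\sum_jR_j$.

**Definition 1.** The learner is *$g$-stable* if
$$|R(y(A'),Z)-R(\mathcal L(\emptyset,A),Z)|\le g$$
for every list $A$ of $k-1$ chunks, every reordering $A'$ of $A$, and every chunk $Z$. It is *online* if $\mathcal L(\emptyset,A)=y(A)$ for every list $A$. It is *order-invariant* if it is online and, for all lists of at most $k$ chunks, $y(A)$ depends only on the multiset of chunks in $A$.

Stability follows from the worst-case incremental stability of Joulani et al., with $g=g(n-b,b)$. As in their definition, the data are arbitrary and may contain repetitions. We do not cover their weaker notion of stability in expectation.

A *procedure* may depend arbitrarily on the learner, the loss and $k$. In each step it reads one chunk, performs any randomized computation, and may write output that it cannot read back. Its *memory* is the number of bits kept between steps, including the address of the next read. A *pass* reads $Z_1,\dots,Z_k$ in order. A procedure that estimates $R_{k\text{-CV}}$ outputs its estimate in its last step.

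## 3 Cross-Validation from Two Halves

Suppose $Z_j$ lies in the first half of the data. The model of the first half may not allow us to remove it. However, the model of the *second* half could often have been produced by data that contain $Z_j$. We may then pretend that it was, and remove the imaginary copy instead. Algorithm 1 does this.

> **Algorithm 1: SwapCV**
>
> 1. For each $i\le k/2$, use a random bit $c_i$ to put one of $Z_{2i-1},Z_{2i}$ in $A_0$ and the other in $A_1$. If $k$ is odd, put $Z_k$ in $A_0$. Let $k_s$ be the length of $A_s$.
> 2. In the first pass, compute $y(A_0)$ and $y(A_1)$.
> 3. In the second pass, on reading $Z_j\in A_s$, search for a list $B$ of $k_{1-s}$ arbitrary chunks that contains $Z_j$ and has $y(B)=y(A_{1-s})$.
>    - If there is one, call $j$ *regular*. Continue training a copy of $y(A_s)$ to get $\tilde f_j=y(A_s,B\setminus Z_j)$, and output $\tilde R_j=R(\tilde f_j,Z_j)$.
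>    - Otherwise, call $j$ *exceptional*.

The split must be remembered between passes, so we generate it from a short seed, following Alon et al. [1992]. Fix an integer $t\ge1$, draw $\alpha,\beta$ uniformly from the field with $2^{t+\lceil\log k\rceil}$ elements, and let $c_i$ be the binary inner product of $\alpha^i$ and $\beta$. A nonzero polynomial of degree at most $k$ has at most $k$ roots, so every nonempty parity of the $c_i$ has bias at most $2^{-t}$. By Fourier expansion, any $t$ of the bits take prescribed values with probability at most $2^{1-t}$.

### 3.1 Accuracy of SwapCV

**Theorem 1.** *Let $\mathcal L$ have $w$-bit models. On every dataset, the probability that more than $2t$ folds are exceptional is at most $2^{w+2-t}$. For every regular $j$, we have $|\tilde R_j-R_j|\le3g$ if $\mathcal L$ is $g$-stable, and $\tilde f_j=f_j$ if $\mathcal L$ is order-invariant.*

*Proof.* Fix a side $s$ and a model $f$. Let $N_s(f)$ be the set of $j$ for which no list of $k_s$ chunks containing $Z_j$ produces $f$. This set does not depend on the split.

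If $y(A_s)=f$, then no index of $N_s(f)$ was assigned to side $s$. When $|N_s(f)|>t$, this event is either impossible or prescribes at least $t$ of the bits $c_i$. Take a union bound over the at most $2^{w+1}$ pairs $(s,f)$. Except with probability $2^{w+2-t}$, both sets $N_s(y(A_s))$ have size at most $t$. Their union is the set of exceptional folds.

Now let $j$ be regular, with $Z_j\in A_s$. By (1),
$$y(A_{1-s},A_s\setminus Z_j)=y(B,A_s\setminus Z_j).$$
The list on the left reorders the training data of fold $j$, so this model scores within $g$ of $R_j$. The list on the right reorders $(A_s,B\setminus Z_j)$, so the same model scores within $2g$ of $\tilde R_j$. For an order-invariant learner, both reorderings leave the model unchanged. ∎

The first part of the proof uses the fact that a short output reveals little about which half of a sample was selected. The same principle underlies the generalization bounds of Steinke and Zakynthinou [2020].

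## 4 Complexity Analysis

We first count reads and working memory. We then show that, for order-invariant learners, all the exceptional folds together need only a short description.

### 4.1 Data Access

In this subsection we assume that $w\ge\log k$ and that scores are fixed-point numbers of $O(w)$ bits.

**Theorem 2.** *Let $\mathcal L$ be $g$-stable with $w$-bit models, and put $e=4w+4$. Each of the following is achieved by a procedure that reports failure with probability at most $2^{-w}$.*

*(a) All but $e$ scores are found within $3g$, in two passes with $O(w)$ bits.*

*(b) All scores are found within $3g$, in three passes with $O(w^2)$ bits.*

*(c) All scores are found within $3g$, in $2k+O(w\log w)$ reads with $O(w\log k)$ bits.*

*(d) If $\mathcal L$ is online and the loss lies in $[0,1]$, then for any $\eta>0$, two passes with $O(w(1+g^2/\eta^2))$ bits estimate $R_{k\text{-CV}}$ with root-mean-square error at most $\eta+e/k$, conditionally on success.*

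*Proof.* Run SwapCV with $t=2w+2$, and report failure if more than $e$ folds are exceptional. This gives (a).

For (b), train $e$ further models during the second pass. The $i$th skips the $i$th exceptional chunk and receives all other chunks. Test these models in a third pass.

For (c), use the second pass to record the exceptional indices and to train one model on all regular chunks. Starting from this model, run TreeCV on the exceptional chunks. This takes $O(e\log e)$ reads and $O(\log k)$ stored models. In both (b) and (c), each exceptional fold is scored by a model trained on exactly the other chunks, so its error is at most $g$.

For (d), we add a difference estimator, as Magnusson et al. [2020] do for Bayesian CV. Draw $q=\lceil 1+9g^2/\eta^2\rceil$ independent uniform indices $j_1,\dots,j_q$, and train $f_{j_1},\dots,f_{j_q}$ in the first pass. Let $D_j=R_j-\tilde R_j$ for regular $j$, and $D_j=0$ otherwise. Output
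$$\frac1k\sum_{j\text{ regular}}\tilde R_j+\frac1q\sum_{i=1}^qD_{j_i}.$$
Given the split, this has bias at most $e/k$ and variance at most $9g^2/q\le\eta^2$. ∎

### 4.2 Size of a Summary

A *summary* of a dataset is a string from which a fixed decoder, given any one chunk $Z_j$, returns $f_j$. The decoder may depend on $\mathcal L$ and $k$. Storing the models of the exceptional folds would take order $w^2$ bits, and would save nothing when $k\le w$. Much less is enough.

**Theorem 3.** *For every order-invariant learner with $w$-bit models, there is a decoder under which every dataset has a summary of $O(w\log^2\min\{k,w\})$ bits. The implied constant is absolute.*

The proof bounds an information cost for every distribution on datasets. For independent chunks, a typical update destroys little information, and the cost is small. For dependent chunks, we repeatedly redraw two halves of the data independently while keeping their models fixed. This weakens the dependence and makes the problem only slightly easier.

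Choose a set $\mathcal C$ containing one chunk for each value of the single-chunk model $y(Z)$, so that $|\mathcal C|\le2^w$. By (1) and order invariance, replacing a chunk by its representative changes no model. Fix $m\ge2$ and a list $U$ of $k-m$ chunks. For $x\in\mathcal C^m$ and $K\subseteq[m]$, write
$$y_K=y(x_K),\qquad \varphi_j(x)=y(U,x_{[m]\setminus j}).$$
Two applications of (1) give the fact on which the proof rests:

$$\text{for }j\in K,\quad \varphi_j(x)\text{ is a function of }(y_{K\setminus j},\,y_{[m]\setminus K})\text{ on all of }\mathcal C^m. \tag{2}$$

All random variables below take finitely many values. A *source* is a pair $(x,W)$ of random variables with $x\in\mathcal C^m$. Its *cost* and its *total correlation* are
$$\operatorname{cost}(x|W)=\inf_\Gamma\Big\{I(\Gamma;x\mid W)+\sum_{j=1}^mH(\varphi_j(x)\mid x_j,\Gamma,W)\Big\},$$
$$\tau(x|W)=\sum_{j=1}^mH(x_j\mid W)-H(x\mid W).$$
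The infimum is over all $\Gamma$ jointly distributed with $(x,W)$. Note that $0\le\tau\le mw$.

**Lemma 4.** *Every source satisfies $\operatorname{cost}(x|W)\le10w+2\tau(x|W)$.*

*Proof.* All quantities are conditional on $W$. For $j\in K$, the model $y_K$ is a function of $(y_{K\setminus j},x_j)$. Hence
$$\begin{aligned}H(y_{K\setminus j}\mid y_K,x_j)&=H(y_{K\setminus j},x_j)-H(y_K,x_j)\\&\le H(y_{K\setminus j})-H(y_K)+I(y_K;x_j).\end{aligned}$$
Subadditivity of entropy gives $\sum_jI(y_K;x_j)\le\tau+I(y_K;x)\le\tau+w$.

Let $\theta(s)\in[0,w]$ be the average of $H(y_K)$ over sets of size $s$. By telescoping, some $s\in(m/2,m]$ has $\theta(s-1)-\theta(s)\le2w/m$. For a uniform set $K$ of this size, (2) yields
$$\mathbb E_K\sum_{j\in K}H(\varphi_j\mid x_j,y_K,y_{[m]\setminus K})\le3w+\tau .$$

Let $K$ and $K'$ be the first and last $s$ entries of a random permutation of $[m]$. They cover $[m]$, and for some permutation their two sums total at most $6w+2\tau$. Take $\Gamma=(y_K,y_{[m]\setminus K},y_{K'},y_{[m]\setminus K'})$, which has at most $4w$ bits. ∎

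The next lemma describes the redrawing step. Passing to independent copies in this way is reminiscent of the doubling argument of Geng and Nair [2014].

**Lemma 5.** *Let $(P,Q)$ be a partition of $[m]$ determined by $W$, and let $Y=(y_P,y_Q)$. Let $V_P,V_Q$ be any random variables, called hints. Given $(W,Y)$, draw $(x'_P,V'_P)$ and $(x'_Q,V'_Q)$ independently from the conditional laws of $(x_P,V_P)$ and $(x_Q,V_Q)$. Put $W'=(W,Y,V'_P,V'_Q)$. Then*
$$\operatorname{cost}(x|W)\le\operatorname{cost}(x'|W')+2w+I(V_P;x_P\mid W,Y)+I(V_Q;x_Q\mid W,Y).$$

*Proof.* Take any $\Gamma'$ for the source $(x',W')$, and let $\Lambda=(\Gamma',V'_P,V'_Q)$. Generate $\Gamma_P$ from $(x_P,W,Y)$ using the conditional law of $\Lambda$ given $(x'_P,W,Y)$. Generate $\Gamma_Q$ likewise, with independent randomness. Set $\Gamma=(Y,\Gamma_P,\Gamma_Q)$.

Conditionally on $(W,Y)$,
$$\begin{aligned}I(\Gamma_P,\Gamma_Q;x)&\le I(\Gamma_P;x_P)+I(\Gamma_Q;x_Q)\\&=I(\Lambda;x'_P)+I(\Lambda;x'_Q)\\&\le I(\Lambda;x')\\&=I(V_P;x_P)+I(V_Q;x_Q)+I(\Gamma';x'\mid V'_P,V'_Q).\end{aligned}$$
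The first line holds because the two channels act independently. The last two hold because the redrawn halves are independent. Including $Y$ in $\Gamma$ adds at most $2w$.

Now fix a value of $W$ and let $j\in P$. By (2), $\varphi_j(x)$ and $\varphi_j(x')$ are the same function of $(x_P,Y)$ and $(x'_P,Y)$, respectively. Also, $(x_P,\Gamma_P,Y)$ and $(x'_P,\Lambda,Y)$ have the same law. The case $j\in Q$ is symmetric. Averaging over $W$, we get for every $j$
$$H(\varphi_j(x)\mid x_j,\Gamma,W)\le H(\varphi_j(x')\mid x'_j,\Gamma',W').$$
Add these bounds and take the infimum over $\Gamma'$. ∎

Redrawing alone need not remove dependence that is carried by a few shared bits. To remove such dependence we reveal a few random chunks as hints, as in the pinning arguments of Montanari [2008] and Raghavendra and Tan [2012]. One of the two operations always makes progress.

**Lemma 6.** *If $\tau=\tau(x|W)\ge2048w$, there is a source $(x',W')$ with $\tau(x'|W')\le\frac34\tau$ and*
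$$\operatorname{cost}(x|W)\le\operatorname{cost}(x'|W')+w\max\{2\log m,\,518\}.$$

*Proof.* Let $K$ contain each index independently with probability $u$, and define $h(u)=\mathbb E_KH(x_K\mid W)$. Then
$$h'(u)=\sum_j\mathbb E_KH(x_j\mid x_{K\setminus j},W)$$
is nonincreasing. So $h$ is concave with $h(0)=0$. With $a=h'(0)=\sum_jH(x_j\mid W)$, we have $\tau=a-h(1)$.

Choose an integer $r$ such that $\rho=2^{-r}$ lies in $[32w/\tau,64w/\tau)$. Then $\rho<1/32$ and $r\le\log m$.

Appending independent randomness to $W$ leaves $h$ unchanged. It does not decrease the cost, because the randomness can be included in $\Gamma$ instead. Before each use of Lemma 5, we append a fresh uniformly random partition $(P,Q)$. We construct two candidate sources.

*First candidate.* Apply Lemma 5 $r$ times with constant hints. The cost falls by at most $2wr$ in total. No application increases $a$. The new halves are independent, and conditioning on $Y$ removes at most $2w$ bits from each, so each application gives
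$$h_{\rm new}(u)\ge2h_{\rm old}(u/2)-4w .$$
After $r$ applications, the conditional entropy of the whole tuple is at least $(h(\rho)-4w)/\rho$. Its total correlation therefore satisfies
$$\tau_1\le a-h(\rho)/\rho+4w/\rho. \tag{3}$$

*Second candidate.* Start again from $(x,W)$. Append also a set $J$ that contains each index independently with probability $2\rho$. Apply Lemma 5 once, with $V_P=x_{J\cap Q}$ and $V_Q=x_{J\cap P}$.

By concavity,
$$h'(3/4)\ge4\big(h(1)-h(3/4)\big)\ge4(a-\tau)-3a=a-4\tau.$$
Since $\rho\le1/4$, it follows that
$$I(V_P;x_P\mid W)=h(\rho)+h(\tfrac12)-h(\tfrac12+\rho)\le\rho a-\rho h'(\tfrac34)\le4\rho\tau .$$
Thus $I(V_P,Y;x_P\mid W)\le4\rho\tau+2w$, and likewise for $Q$. This has two consequences. First, the cost falls by at most $6w+8\rho\tau\le518w$. Second, the new conditional entropy of the whole tuple is at least
$$2h(\tfrac12)-8\rho\tau-4w\ge h(1)-8\rho\tau-4w .$$

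The hint for the side containing $j$ includes each other index independently with probability $\rho$. Hence the new value of $a$ is at most $h'(\rho)\le h(\rho)/\rho$. The total correlation of this candidate satisfies
$$\tau_2\le h(\rho)/\rho-h(1)+8\rho\tau+4w. \tag{4}$$

Adding (3) and (4) cancels $h(\rho)$ and gives
$$\tau_1+\tau_2\le\tau+\tau/8+516w\le\tfrac32\tau.$$
One of the two candidates is as required. ∎

*Proof of Theorem 3.* Apply Lemma 6 until the total correlation is below $2048w$, which takes $O(\log m)$ rounds, and then apply Lemma 4. Every source therefore has cost less than some integer $\kappa=O(w\log^2m)$.

We next turn this into a worst-case code. A *table* is a tuple $d=(d_1,\dots,d_m)$ of maps from $\mathcal C$ to models. It *serves* $x$ if $d_j(x_j)=\varphi_j(x)$ for all $j$. Take any distribution of $x$, with $W$ constant, and a $\Gamma$ for which the expression defining the cost is at most $\kappa$. Draw $\gamma$ from the law of $\Gamma$, independently of $x$. Then draw each entry $d_j(z)$ independently from the law of $\varphi_j$ given $x_j=z$ and $\Gamma=\gamma$, choosing arbitrarily if that event is null. By Jensen's inequality,
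$$\Pr(d\text{ serves }x)\ge\mathbb E_{x,\Gamma}\Big[\frac{\Pr(\Gamma)}{\Pr(\Gamma\mid x)}\prod_j\Pr(\varphi_j(x)\mid x_j,\Gamma)\Big]\ge2^{-\kappa}.$$

Apply this repeatedly to the uniform distribution on the tuples not yet served. Since $|\mathcal C^m|\le2^{mw}$, a list of $2^\kappa mw$ tables serves them all. The maps $\varphi_j$ depend on $U$ only through $y(U)$, so we may fix one list for each pair $(m,y(U))$.

Finally, consider an arbitrary dataset. By Theorem 1 with $t=w+3$, some split has $m\le\min\{k,2w+6\}$ exceptional folds. Store $y(A_0)$, $y(A_1)$ and $m$. If $m=1$, store the one exceptional model as well. If $m\ge2$, let $x$ list the representatives of the exceptional chunks, and let $U$ list the regular chunks. Store:

- the model $y(U)$ and the position of a table that serves $x$;
- a prime that separates the distinct values among $y(x_1),\dots,y(x_m)$, viewed as integers below $2^w$, together with the $m$ residues.

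The product of the nonzero differences of these integers has fewer than $wm^2$ prime factors, so a prime of $O(\log w)$ bits exists. The total length is $\kappa+O(w+m\log w)=O(w\log^2\min\{k,w\})$.

Given $Z_j$, the decoder looks for lists $B_0,B_1$ that both contain $Z_j$, have lengths $k_0,k_1$, and satisfy $y(B_s)=y(A_s)$. They exist exactly when $j$ is regular. In that case the decoder returns $y(B_0,B_1\setminus Z_j)$. If $Z_j\in A_s$, this equals
$$y(B_s,B_{1-s}\setminus Z_j)=y(A_s,B_{1-s}\setminus Z_j)=f_j$$
by Theorem 1. For exceptional $j$ with $m\ge2$, the residues identify an $i$ with $y(x_i)=y(Z_j)$. Then $x_i$ is the representative of $Z_j$, and the decoder returns $d_i(x_i)=f_j$. ∎

## 5 Lower Bounds

The bounds in this section hold for all procedures of Section 2, however much they compute. We begin with a simple learner that shows the leading term of Theorem 2(c) and the factor $w$ in Theorem 3 to be necessary. The bound on reads is the argument of Au [2026], adapted to randomized procedures.

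**Theorem 7.** *Let $b=1$, let the model be the sum of the data modulo $2^w$, and let the loss be the value of the model. Then summaries need $w$ bits. Moreover, suppose a procedure with $S$ bits of memory never outputs a wrong score, and outputs all scores with probability at least $1/2$ on every input. Then it makes at least $2k-4-S/w$ reads in the worst case.*

*Proof.* With $Z_1$ fixed, $f_1$ can take $2^w$ values, which proves the first claim.

For the second, fix random choices under which the procedure succeeds on at least half of the $2^{kw}$ inputs. Each score depends on $k-1$ points, so no score is output during the first $k-2$ reads. If at most $N$ reads follow, the output is determined by $S+Nw$ bits. The scores and the total sum determine the input, so $S+Nw\ge kw-w-1$. Hence $N\ge k-2-S/w$. ∎

The remaining bounds use streams in which each test is read before the string to which it must be applied. This is a multi-party form of the lopsided indexing problem [Miltersen et al., 1998].

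Let $m\ge1$ and $d\ge\max\{72,4\log m\}$ be integers. Put $r=md$, so that $\log r\le d/2$. A *test* $T$ is a polynomial of degree less than $r$ over the field with $2^d$ elements. We write $T(v)\in\{-1,1\}$ for the sign given by the first bit of its value at $v\in\{0,1\}^d$. For a uniform test, these signs are unbiased and $r$-wise independent. Let the tests $T_1,\dots,T_m$ and the strings $\sigma_1,\dots,\sigma_m\in\{0,1\}^d$ be independent and uniform.

**Lemma 8.** *Suppose a dataset consists of $m+1$ consecutive nonempty segments of fixed lengths. Suppose segment $j\le m$ is a function of $(T_j,\sigma_{<j})$, and the last segment is a function of $\sigma$. Then every $p$-pass procedure with $S$ bits of memory and $pS\le md/16$ estimates $\sum_jT_j(\sigma_j)$ with root-mean-square error greater than $\sqrt m/2$.*

*Proof.* Fix the random choices of the procedure. Let $M$ list the memory contents at the start of each pass. Let $\Pi_j$ list the contents on entering and leaving segment $j$, in all passes, and let $\Pi=(\Pi_1,\dots,\Pi_m)$. Let $G_j$ be the set of tests that, together with $\sigma_{<j}$, turn each entering content in $\Pi_j$ into the corresponding leaving content.

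Given $(\sigma,\Pi)$, the output is fixed, and the $T_j$ are independent and uniform on the sets $G_j$. The mean squared error is therefore at least
$$\mathbb E\sum_j\operatorname{Var}\big(T_j(\sigma_j)\mid\sigma,\Pi\big).$$
Let $F_j$ be the set of $v$ at which the average of $T(v)$ over $T\in G_j$ exceeds $1/2$ in absolute value. Each $j$ with $\sigma_j\notin F_j$ contributes at least $3/4$ to the sum.

Call $G_j$ *large* if it contains at least a $2^{-2pS-3}$ fraction of all tests. Given $\sigma$, there are at most $2^{2pS}$ candidates for $G_j$, and $T_j\in G_j$ always holds. Hence $G_j$ is large with probability at least $7/8$.

If $G_j$ is large, then $|F_j|<r$. Otherwise, consider the signs at $r$ points of $F_j$, for $T$ uniform on $G_j$. Largeness gives them joint entropy at least $r-2pS-3\ge5r/6$. But each sign has entropy below $0.82$, a contradiction.

Let $q_j$ be the probability that $G_j$ is large and $\sigma_j\in F_j$. The sets $G_j$ and $F_j$ are determined by $(M,T_1,\dots,T_m,\sigma_{<j})$, so
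$$H(\sigma_j\mid M,T_1,\dots,T_m,\sigma_{<j})\le1+d-q_jd/2 .$$
By the chain rule, the left sides sum to at least $md-pS$. Thus $\sum_jq_j\le2(m+pS)/d\le m/4$.

The expected number of $j$ with $\sigma_j\notin F_j$ is therefore at least $5m/8$. The mean squared error is at least $15m/32>m/4$. ∎

**Theorem 9.** *Let $0<g\le1$, $0<\eta\le g/8$ and $w\ge5\lceil\log k\rceil+72$. There is an online $g$-stable learner with $w$-bit models and loss in $[0,1]$ for which the following holds. If a $p$-pass procedure with $S$ bits of memory estimates $R_{k\text{-CV}}$ with root-mean-square error at most $\eta$ on every dataset, then*
$$pS\ge\frac w{20}\,\min\Big\{k-1,\Big\lfloor\frac{g^2}{64\eta^2}\Big\rfloor\Big\}.$$

*Proof.* Let $m$ be the minimum above. Put $b=1$, $d=w-\lceil\log k\rceil\ge4w/5$ and $s=\lfloor(k-1)/m\rfloor$. Since $ms\ge\max\{m,k-m\}$, we have $ms\ge k/2$. For $i\le ms$, the $i$th point is $(i,T_{\lceil i/s\rceil})$. Each remaining point is $(i,\sigma)$.

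The model consists of the sum of the indices seen, modulo $k$, and a register $v\in\{0,1\}^d$. After adding a point that carries $\sigma$, the learner computes the index $i^*\in[k]$ that would complete its sum to $1+\dots+k$ modulo $k$. If $i^*\le ms$, it sets $v=\sigma_{\lceil i^*/s\rceil}$.

The loss is $g(1+T(v))/2$ on a point that carries a test $T$, and zero otherwise. It lies in $[0,g]$, so the learner is $g$-stable.

When point $i\le ms$ is held out, the last update has $i^*=i$. Therefore
$$R_{k\text{-CV}}=\frac{gs}{2k}\Big(m+\sum_jT_j(\sigma_j)\Big).$$
If $pS\le md/16$, Lemma 8 gives an error greater than $g/(8\sqrt m)\ge\eta$. Hence $pS>md/16\ge mw/20$. ∎

Suppose in addition that $k\ge\max\{g^2/\eta^2,(8w+8)/\eta\}$. Apply Theorem 2(d) with $\eta/4$ in place of $\eta$, and output zero on failure. The error is at most $3\eta/4+2^{-w/2}\le\eta$. In this range, the worst-case memory needed with any constant number $p\ge2$ of passes is thus $\Theta(wg^2/\eta^2)$.

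Our upper bounds apply the learner to data that were never observed. The last example shows that a hypothesis about such data is needed. Without one, there may be nothing substantially better than storing all $k$ models.

**Theorem 10.** *For every $k\ge72$, there are an online learner with $w=2k$ and a family of datasets with the following properties.*

*(a) On every subset of a dataset in the family, all training orders give the same model.*

*(b) Summaries for the family need at least $k(k-1)=\Omega(w^2)$ bits.*

*(c) Estimating $R_{k\text{-CV}}$ on the family in $p$ passes, with root-mean-square error at most $1/(3\sqrt k)$, needs at least $k(k-1)/(16p)$ bits of memory.*

*Proof.* Take $b=1$, $m=k-1$ and $d=k$. The points are $z_i=(i,\sigma_{<i},T_i)$ for $i<k$, and $z_k=(k,\sigma)$. The model consists of the set of indices seen and a register $v\in\{0,1\}^d$, initially zero.

Let $j$ be the largest unseen index. It changes only when the point with that index arrives. That point carries the strings of all smaller indices, so the learner copies into $v$ the string of the new largest unseen index. It writes zero if no index remains. With the convention $\sigma_k=0$, we always have $v=\sigma_j$. This proves (a), and shows that the register of $f_j$ holds $\sigma_j$.

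For (b), we use the acyclicity argument from index coding [Bar-Yossef et al., 2011]. Fix the tests. The summary and $z_1$ determine $\sigma_1$, and hence $z_2$. The summary and $z_2$ then determine $\sigma_2$, and so on. Thus the summary determines all $k(k-1)$ bits of $\sigma$.

For (c), let the loss be $T_i(v)$ on $z_i$ for $i<k$, and zero on $z_k$. Then $R_{k\text{-CV}}=\frac1k\sum_jT_j(\sigma_j)$. Lemma 8 applies, and $\sqrt{k-1}/(2k)\ge1/(3\sqrt k)$. ∎

## 6 Conclusion

For worst-case stable learners whose models are small compared with the number of folds, the logarithmic overhead of TreeCV in data access can be removed. Reading the data twice is asymptotically both sufficient and necessary. For order-invariant learners, the information that all the folds need beyond their own chunks amounts to $O(\log^2\min\{k,w\})$ models. Theorem 10 shows that this fails when invariance holds only on the observed data.

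Three questions remain open. We do not know whether the logarithmic factor in Theorem 3 is needed. Our encoder sees the whole dataset, and we do not know whether nearly linear memory suffices for exact CV of every order-invariant learner in constantly many passes. Finally, it would be useful to identify the learners for which the search in SwapCV can be replaced by a fast computation.
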